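# A short proof of local convergence for a multi-point family of super-Halley methods in a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and George for a family of super-Halley methods. The operator is twice Fréchet differentiable, with bounded first and second derivatives. At the solution it has an invertible derivative and satisfies a center-Lipschitz condition and a quadratic remainder bound. The weight used by the method is assumed bounded. After normalization at the current iterate, each of the seven estimates of the theorem takes one line, with the original constants. Convergence no longer requires the restriction $M<3/2$ on the bound for the first derivative. The printed theorem refers to the wrong formula for its radius; we prove it with the radius its authors define and use, and show that it fails with the other one.

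2020 *Mathematics Subject Classification*: 65J15, 47J25.

*Key words and phrases*: super-Halley method, Banach space, local convergence, affine invariance, radius of convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces and let $F:D\subseteq X\to Y$ be twice Fréchet differentiable. We consider the iterative approximation of a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem uses information about $F$ near $x^*$ to specify a ball of admissible starting points. The method studied here is

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n+\tfrac23F'(x_n)^{-1}F(x_n),\\
v_n&=y_n-A_nF'(x_n)^{-1}F(x_n),\\
x_{n+1}&=v_n-B_nF'(x_n)^{-1}F(v_n),
\end{aligned}\tag{1.2}
$$

for $n=0,1,2,\dots$, where

$$
\begin{aligned}
K(x)&=F'(x)^{-1}F''\big(x-\tfrac13F'(x)^{-1}F(x)\big)F'(x)^{-1}F(x),\\
K_n&=K(x_n),\qquad A_n=\tfrac12K_n+\tfrac12K_n^2+K_n^\theta P(K_n),\\
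T_n&=F'(x_n)^{-1}F''(z_n)(x_n-v_n),\qquad B_n=I+T_n+\delta T_n^2 .
\end{aligned}
$$

Here $\theta$ is a positive integer, $\delta$ is real, and the weight $P$ maps bounded linear operators on $X$ to bounded linear operators on $X$.

Wang, Kou and Shi [11] gave a semilocal analysis of (1.2) under conditions involving $F'''$. Argyros and George [1, Theorem 2.1] obtained a local theorem that involves only $F'$ and $F''$, and treated related families in [2]–[4]. Their proof is the only one of this theorem known to us. It locates a radius for each of $y_n,z_n,v_n,x_{n+1}$, with the help of three auxiliary functions and a case distinction on $\theta$. It then estimates each substep by returning to $F'(x^*)^{-1}$, five times through an integral representation of $F$. The use of one radius per substep persists in later work on other methods, such as [10].

Three observations shorten the argument.

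- A step of (1.2) from $x$ is unchanged when $F$ is replaced by $G=F'(x)^{-1}F$. The step then contains no inverses, and three bounds on $G$ control all of it.
- The point $z_n$ equals $\frac23x_n+\frac13y_n$, so it lies in every ball containing $x_n$ and $y_n$. It needs no radius of its own. That radius is the only source of the hypothesis $M<3/2$ in [1].
- Written recursively, the error factors are visibly increasing, and the factor for $x_{n+1}$ dominates those for $y_n$ and $v_n$. One scalar condition therefore suffices.

The individual devices are classical. For affine invariance see Deuflhard and Heindl [5]; Ferreira and Svaiter [8, §3] use it to normalize the derivative at the starting point. Auxiliary points between $x_n$ and $y_n$ are standard in multi-point methods [6], as is the reduction of convergence to a one-step inequality [9, Chapter 10], [7]. The bounding functions and the seven estimates are those of [1]. Our contribution is their shorter derivation and the removal of the condition on $z_n$.

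Section 2 contains the theorem, its proof and a comparison with [1]. Section 3 gives two examples concerning the radius.

## 2. Local convergence analysis

We write $U(x,\rho)$ for the open ball with center $x$ and radius $\rho$. Two standard facts are used, once each.

- *Banach lemma.* If $E\in L(X,X)$ and $\|I-E\|\le q<1$, then $E$ is invertible and $\|E^{-1}\|\le1/(1-q)$.
- *Mean value inequality.* A Fréchet differentiable map whose derivative has norm at most $c$ on an open ball is $c$-Lipschitz on that ball.

Given $L_0,L,M,N>0$ and $\alpha\ge0$, define the following functions of $r\in[0,1/L_0)$:

$$a=\frac{M}{1-L_0r},\qquad b=\frac{N}{1-L_0r},\qquad g_1=\frac{Lr}{2(1-L_0r)},$$

$$g_2=g_1+\tfrac23a,\qquad g_3=abr,\qquad g_4=\tfrac12g_3+\tfrac12g_3^2+\alpha g_3^\theta,\qquad g_5=g_1+ag_4,$$

$$h=(1+g_4)g_3,\qquad g_6=1+h+|\delta|h^2,\qquad g_7=(1+ag_6)g_5 .$$

The functions $g_1,\dots,g_7$ coincide with those of [1]. Sums and products preserve nonnegativity, continuity and monotonicity, so $g_7$, like $g_1$, increases continuously and strictly from $0$ to $\infty$. Let $r_7$ be the unique solution of $g_7(r)=1$. Then

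$$g_1\le g_5\le g_7<1\quad\text{on }[0,r_7). \tag{2.1}$$

For comparison with [1], note also that

$$g_2(r)<1\iff r<r_2:=\frac{2(1-2M/3)}{L+2L_0}. \tag{2.2}$$

**Theorem 2.1.** *Let $F:D\subseteq X\to Y$ be twice Fréchet differentiable. Let $x^*\in D$ satisfy $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$. Assume that, for all $x\in D$,*

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|, \tag{2.3}$$

$$\|F'(x^*)^{-1}[F(x)-F'(x)(x-x^*)]\|\le\tfrac L2\|x-x^*\|^2, \tag{2.4}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M,\qquad \|F'(x^*)^{-1}F''(x)\|\le N, \tag{2.5}$$

*and that $\|P(K(x))\|\le\alpha$ whenever $K(x)$ is defined. Let $0<\rho\le r_7$ and $U(x^*,\rho)\subseteq D$.*

*Then for every $x_0\in U(x^*,\rho)$ method (1.2) is well defined, the points $x_n,y_n,z_n,v_n$ lie in $U(x^*,\rho)$, and $x_n\to x^*$. With $e_n=\|x_n-x^*\|$, for all $n\ge0$ we have*

$$
\begin{gathered}
\|y_n-x^*\|\le g_1(e_n)e_n,\qquad \|z_n-x^*\|\le g_2(e_n)e_n,\\
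\|K_n\|\le g_3(e_n),\qquad \|A_n\|\le g_4(e_n),\qquad \|v_n-x^*\|\le g_5(e_n)e_n,\\
\|B_n\|\le g_6(e_n),\qquad e_{n+1}\le g_7(e_n)e_n .
\end{gathered}\tag{2.6}
$$

*The factors $g_1(e_n)$, $g_5(e_n)$, $g_7(e_n)$ are less than $1$. If $M<3/2$ and $\rho\le r_2$, so is $g_2(e_n)$.*

*Proof.* Translate so that $x^*=0$, and put $U=U(0,\rho)$. Fix $x\in U$ and evaluate all the scalar functions at $r=\|x\|$. By (2.3) and the Banach lemma, $F'(x)$ is invertible and $\|F'(x)^{-1}F'(0)\|\le1/(1-L_0r)$. Keeping $x$ fixed, set $G=F'(x)^{-1}F$. Multiplying the expressions in (2.4) and (2.5) on the left by $F'(x)^{-1}F'(0)$ gives, for all $w\in U$,

$$\|x-G(x)\|\le g_1r,\qquad \|G(w)\|\le a\|w\|,\qquad \|G''(w)\|\le b. \tag{2.7}$$

The middle bound follows from $\|G'\|\le a$ and $G(0)=0$ by the mean value inequality.

The first column below is one step of (1.2) from $x$, written in terms of $G$. The second follows by taking norms and using (2.7). The third follows from (2.1) and the convexity of $U$, and justifies applying (2.7) at $z$ and $v$ in the subsequent lines.

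$$
\begin{array}{lll}
y=x-G(x), & \|y\|\le g_1r, & y\in U,\\[3pt]
z=y+\tfrac23G(x), & \|z\|\le(g_1+\tfrac23a)r=g_2r, & z=\tfrac23x+\tfrac13y\in U,\\[3pt]
K=G''(z)G(x), & \|K\|\le bar=g_3, & \\[3pt]
A=\tfrac12K+\tfrac12K^2+K^\theta P(K),\quad & \|A\|\le g_4, & \\[3pt]
v=y-AG(x), & \|v\|\le(g_1+g_4a)r=g_5r, & v\in U,\\[3pt]
T=G''(z)\big((I+A)G(x)\big), & \|T\|\le b(1+g_4)ar=h, & \\[3pt]
B=I+T+\delta T^2, & \|B\|\le g_6, & \\[3pt]
x_+=v-BG(v), & \|x_+\|\le(1+g_6a)\|v\|\le g_7r,\quad & x_+\in U.
\end{array}
$$

Thus a step is defined at every point of $U$, stays in $U$, and satisfies (2.6). The assertions about the factors are (2.1) and (2.2). Finally, $(e_n)$ is nonincreasing and $g_7$ is increasing, so $e_n\le g_7(e_0)^ne_0\to0$. ∎

**Remark 2.2.** 1. Theorem 2.1 of [1] is the case

$$M<3/2,\qquad \rho=r^*:=\min\{r_2,r_7\}.$$

Its estimates [1, (2.19)–(2.25)] consist of (2.6), the bound $e_n<r^*$, and the strict inequalities $g_i(e_n)e_n<e_n$ for $i=1,2,5,7$. The last two sentences of our theorem give these strict inequalities whenever $x_n\ne x^*$. For $x_n=x^*$ they would read $0<0$, so that case must be excepted; the sequence is then constant from $x_n$ on.

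2. The statement in [1] refers for $r^*$ to [1, (2.5)]. That formula defines a different number, $\overline{r^*}=\min\{r_2,r_5\}$, where $r_5$ solves $g_5(r)=1$. The radius $r^*$ is defined in [1, (2.11)], and this is the one used in the numerical example there. Example 3.2 shows that the theorem is false with $\overline{r^*}$.

Two smaller points of reading are these. The square in $B_n$ is printed inside the parentheses in [1], but the proof there and the function $g_6$ square the operator, as we do. Also, the existence of $F''$ is implicit in [1, (2.16)].

3. Our convergence argument uses neither $r_2$ nor $r_5$, and it dispenses with the functions $p_5,p_6,p_7$ of [1] and the cases $\theta\le2$, $\theta\ge2$. The bounds (2.7) are established once and replace the separate expansions of the substeps. The last line of the proof also supplies a point missing in [1], where convergence is inferred from $e_{n+1}<e_n$ alone. That inequality does not force $e_n\to0$, whereas the uniform factor $g_7(e_0)<1$ does.

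## 3. Numerical examples

In both examples $X=Y=\mathbb R$, $D=[-1/4,1/4]$, $P=0$ and

$$F(x)=x+\tfrac12x^2,\qquad x^*=0.$$

Conditions (2.3)–(2.5) hold with $L_0=L=N=1$ and $M=5/4$. We take $\alpha=0$, and (2.2) gives $r_2=1/9$.

**Example 3.1.** Let $|\delta|\le1$. At $r=1/7$ we have $a=35/24<3/2$, $g_1=1/12$ and $g_3=35/144<1/4$. Hence

$$g_4<5/32,\qquad g_5<0.32,\qquad h<0.3,\qquad g_6<1.39,\qquad g_7<0.99 .$$

So $r_7>1/7$, and Theorem 2.1 applies with $\rho=1/7$. With the same constants, the radius of [1] is $r^*=1/9$.

**Example 3.2.** The number $\overline{r^*}=\min\{r_2,r_5\}\le1/9$ does not depend on $\delta$, and the closed ball of this radius lies in $D$. Fix $x_0\in(0,\overline{r^*})$ and use the notation of the proof with $x=x_0$. Put $u=G(x_0)>0$. Then

$$K=\frac{u}{1+x_0}>0,\qquad A=\tfrac12(K+K^2),\qquad T=(1+A)K>0,\qquad v=x_0-(1+A)u .$$

The first five lines of the table require only $g_5(x_0)<1$, so $|v|<x_0$ and $v\in D$. Since $G$ is quadratic, with $G'(x_0)=1$ and $G''u=K$, Taylor's formula is exact and gives

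$$G(v)=u-(1+A)u+\tfrac12K(1+A)^2u=\tfrac12K(K^2+A^2)u>0 .$$

None of these quantities depends on $\delta$. Therefore

$$x_1=v-(1+T+\delta T^2)G(v)$$

is a nonconstant affine function of $\delta$, and $x_1\notin D$ when $|\delta|$ is large. All the hypotheses of [1, Theorem 2.1] hold with $\overline{r^*}$ in place of $r^*$, yet the first iterate leaves the domain.

## References

[1] I. K. Argyros and S. George, *Local convergence for a multi-point family of super-Halley methods in a Banach space under weak conditions*, Appl. Math. (Warsaw) 42 (2015), 193–203.

[2] I. K. Argyros and S. George, *Local convergence for a family of sixth order Chebyshev–Halley-type methods in Banach space under weak conditions*, Khayyam J. Math. 4 (2018), 1–12.

[3] I. K. Argyros and S. George, *Extending the applicability of the super-Halley-like method using ω-continuous derivatives and restricted convergence domains*, Ann. Math. Sil. 33 (2019), 21–40.

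[4] I. K. Argyros and S. George, *Unified convergence for multi-point super Halley-type methods with parameters in Banach space*, Indian J. Pure Appl. Math. 50 (2019), 1–13.

[5] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. 16 (1979), 1–10.

[6] J. A. Ezquerro and M. A. Hernández, *Avoiding the computation of the second Fréchet-derivative in the convex acceleration of Newton's method*, J. Comput. Appl. Math. 96 (1998), 1–12.

[7] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534.

[8] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] A. Saxena, J. P. Jaiswal and K. R. Pardasani, *Extended local convergence for seventh order method with ψ-continuity condition in Banach spaces*, arXiv:2112.06177.

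[11] X. Wang, J. Kou and D. Shi, *Convergence analysis for a family of improved super-Halley methods under generalized convergence condition*, Numer. Algorithms 65 (2014), 339–354.
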